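# Ant Systems as Markov Chain Score Ascent: An $O(n\log n+n/\rho)$ Bound for Every Linear Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAX-MIN ant system (MMAS) is hard to analyze because it learns its sampling distribution from the best solution found so far, a biased sample that may persist for many iterations. For linear functions of $n$ bits and evaporation factor $\rho$, Kötzing, Neumann, Sudholt and Wagner (2011) bounded its expected optimization time by $O((n^3\log n)/\rho)$ and conjectured the bound $O(n\log n+n/\rho)$. We prove this conjecture for all weights, all $\rho\in(0,1]$, both standard tie-breaking rules, and every initial state. Our starting point is that MMAS is a zero-temperature limit of Markov chain score ascent (Kim et al., 2022). The underlying chain can mix exponentially slowly. We show that its holding times are monotone, which controls the direction of the Markovian bias without any bound on mixing.

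## 1 Introduction

Ant colony optimization minimizes an objective $F$ by sampling from a distribution $q_u$ and moving the parameters $u$, called *pheromones*, toward good samples. The size of each move is the *evaporation factor* $\rho$. In the standard theoretical model of the MAX-MIN ant system (MMAS; Stützle and Hoos, 2000), the reinforced sample is the best one found so far, and the pheromones are confined to an interval.

Linear functions are a basic test for the theory of such heuristics. At $\rho=1$, MMAS is the (1+1) evolutionary algorithm, which solves every linear function in $O(n\log n)$ expected steps (Droste et al., 2002; Witt, 2013). For smaller $\rho$, the proposal remembers earlier solutions, and those proofs no longer apply. The usual remedy is to wait until the pheromones freeze around the current solution (Gutjahr and Sebastiani, 2008; Neumann et al., 2009). However, a linear function can take $2^n$ values, so tiny improvements can keep interrupting the freezing.

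Kötzing et al. (2011) proved the bound $O((n^3\log n)/\rho)$ for general weights, and

$$\mathbb E\,T=O(n\log n+n/\rho)\tag{1}$$

for equal weights, where $T$ is the optimization time. They conjectured that (1) holds for every linear function. To our knowledge, their general bound has not been improved.

In variational inference, Kim et al. (2022) studied methods that fit $q_u$ to the state of a persistent Markov chain whose proposals come from $q_u$ itself. They call these methods *Markov chain score ascent* (MCSA). They treat them as gradient methods with Markovian noise and argue that slow mixing need not prevent fast optimization.

We use this idea to prove the conjecture. The best-so-far solution is such a chain, and the pheromone update is a score ascent step. Existing convergence theorems are too weak here because the chain can take exponential time to mix. We therefore work directly with its holding times.

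**Contribution Summary**

- ❶ We identify MMAS with MCSA at zero temperature (**Section 3, Proposition 1**).
- ❷ We show that the survival probability of an accepted sample is monotone, and derive a bias inequality that does not involve the mixing rate (**Section 4, Propositions 2 and 3**).
- ❸ We bound the time needed to halve the objective, and the time needed to cross a sparsely populated range of weights (**Section 5, Theorems 1 and 2**).
- ❹ We prove (1) for every linear function, with an exponential tail bound (**Theorem 3**).

## 2 Background

### 2.1 MAX-MIN Ant Systems on Linear Functions

**Linear Functions** Let $n\ge2$. As in Kötzing et al. (2011), the weights are nonzero. After exchanging the meanings of 0 and 1 in some coordinates, the task is to minimize

$$F(z)=\sum_{i=1}^n w_iz_i,\qquad z\in\{0,1\}^n,\quad w_i>0.$$

Thus $z_i=1$ marks an error, and the optimum is $0$. We extend $F$ linearly to $\mathbb R^n$. Monotonicity always refers to the coordinatewise order.

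**Algorithm Description** For $p\in[0,1]^n$, let $q_p$ be the product of the $\mathrm{Bernoulli}(p_i)$ laws, with expectation $\mathbb E_p$. The state consists of the pheromones $u_t\in[1/n,1-1/n]^n$ and the best-so-far solution $z_t$. An iteration draws $y_{t+1}\sim q_{u_t}$ and sets

$$z_{t+1}=\begin{cases}y_{t+1}&\text{if }y_{t+1}\in A(z_t),\\ z_t&\text{otherwise,}\end{cases}\qquad u_{t+1}=\operatorname{clip}\big((1-\rho)u_t+\rho z_{t+1}\big).$$

Here clip projects each coordinate onto $[1/n,1-1/n]$. The two standard variants use

$$A(z)=\{y\ne z:F(y)\le F(z)\}\quad(\text{MMAS}),\qquad A(z)=\{y:F(y)<F(z)\}\quad(\text{MMAS}^*).$$

Counting the proposal $y=z$ as rejected does not change the process. The optimization time is $T=\min\{t:z_t=0\}$. All our bounds cover both variants.

### 2.2 Markov Chain Score Ascent

MCSA minimizes the inclusive divergence $d_{\rm KL}(\pi\,\|\,q_u)$ for a target $\pi$. It advances a $\pi$-invariant chain and moves $u$ along the score $\nabla_u\log q_u(z)$ at the new state. One choice of chain is independent Metropolis–Hastings (IMH) with proposal $q_u$. Its mixing time is governed by the largest importance weight $W^*=\max_z\pi(z)/q_u(z)$.

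## 3 Ant Systems as Markov Chain Score Ascent

### 3.1 MMAS as a Zero-Temperature Limit

**Proposition 1.** *Let $\pi_\beta\propto e^{-\beta F}$, and let $\mathcal I(u)$ be the Fisher information of $q_u$.*

1. *The preconditioned score is $\mathcal I(u)^{-1}\nabla_u\log q_u(z)=z-u$.*
2. *If $F(y)\neq F(z)$, the IMH probability of accepting $y$ from $z$ tends to $\mathbf 1\{F(y)<F(z)\}$ as $\beta\to\infty$.*
3. *For the limiting target $\pi_\infty$, the point mass at $0$, we have $d_{\rm KL}(\pi_\infty\|q_u)=\log W^*=-\sum_i\log(1-u_i)$.*

*Proof.* See Appendix A.1.

Up to the treatment of ties, MMAS is therefore projected, preconditioned MCSA with stepsize $\rho$.

### 3.2 Non-Asymptotic Bounds on the Optimization Time

**Table 1:** Expected Optimization Times of MMAS

| Functions | Range of $\rho$ | Bound | Reference |
|---|---|---|---|
| All linear | $\rho=1$ | $O(n\log n)$ | Droste et al. (2002) |
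| OneMax, $w_i=1$ | $(0,1]$ | $O(n\log n+n/\rho)$ | Kötzing et al. (2011) |
| BinVal, $w_i=2^{n-i}$ | $(0,1]$ | $O(n^2+n/\rho)$ | Kötzing et al. (2011) |
| All linear | $(0,1]$ | $O((n^3\log n)/\rho)$ | Kötzing et al. (2011) |
| **All linear** | $(0,1]$ | $O(n\log n+n/\rho)$ | **Theorem 3** |

**Optimization and the Mixing Time** Uniform pheromones give $W^*=2^n$, and $W^*$ can reach $n^n$. Bounds for gradient descent with Markovian noise contain the mixing time, at least through a burn-in term (Duchi et al., 2012; Doan et al., 2020). To obtain the last row of Table 1, we must remove this dependence entirely.

## 4 Controlling the Markovian Bias Without Mixing

### 4.1 Technical Setup

**Truncated Objective** Let $g_i=\min(w_i,2)$ and $G(x)=\sum_i g_ix_i$. Rescaling $F$ does not change the algorithm, so we can place this truncation at any scale.

**Unclipped Average** Define

$$v_0=z_0,\qquad v_{t+1}=(1-\rho)v_t+\rho z_{t+1},\qquad t_0=\lceil 2\ln(n)/\rho\rceil,\qquad \varepsilon=\frac3{n+3}.$$

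Lemma 1 in the appendix shows that, for $t\ge t_0$, the pair $(u,v)=(u_t,v_t)$ satisfies

$$u_i\ge(1-\varepsilon)v_i,\qquad 1-u_i\ge(1-\varepsilon)(1-v_i)\qquad\text{for all }i.\tag{2}$$

The pheromone borders thus act as a coordinatewise version of the defensive mixture used in MCSA.

### 4.2 Survival of an Accepted Sample

Call $t$ a *launch time* if $y_{t+1}$ is accepted. Fix the state at a time $t\ge t_0$, and put $\mu_s=(1-\rho)^s$, with $\mu_0=1$. Let $U^{(s)}(y)$ and $V^{(s)}(y)$ be the values that $u_{t+s}$ and $v_{t+s}$ take if $z_{t+1}=\dots=z_{t+s}=y$. In particular,

$$V^{(s)}(y)=y+\mu_s(v_t-y).$$

Given $y_{t+1}=y$, the probability that $y$ is accepted and the next $s$ proposals are rejected is

$$S^{(s)}(y)=\mathbf 1\{y\in A(z_t)\}\prod_{j=1}^s\tilde r^{(j)}(y),\qquad \tilde r^{(j)}(y)=1-q_{U^{(j)}(y)}\big(A(y)\big).$$

**Proposition 2.** *For every $s\ge0$, the function $S^{(s)}$ is nonincreasing.*

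*Proof.* See Appendix A.2.

**Discussion** Adding an error to a sample can only shorten its life, in distribution. This holds exactly, even though the proposal keeps moving toward the sample while it is held.

### 4.3 The Direction of the Bias

Write $y^{i0}$ and $y^{i1}$ for $y$ with coordinate $i$ set to 0 and 1. For a function $S$ on $\{0,1\}^n$, define the linear functionals

$$\Gamma(S)=\mathbb E_u[S(y)\,G(v-y)],\qquad J(S)=\varepsilon\sum_i g_i(1-v_i)\,\mathbb E_uS(y^{i1}),\qquad B(S)=\Gamma(S)+J(S).$$

Call $h$ *admissible* if $h(y)=\sum_i c_i(y)(v_i-y_i)$, where each $c_i$ takes values in $[0,g_i]$ and does not depend on $y_i$.

**Proposition 3.** *Assume (2). If $S\ge0$ is nonincreasing and $h$ is admissible, then*

$$-J(S)\le\mathbb E_u[Sh]\le B(S)\qquad\text{and}\qquad \mathbb E_v[Sh]\le e^3B(S).$$

*In particular, $B(S)\ge0$.*

*Proof.* See Appendix A.2.

**Discussion** The sample launched at time $t$ contributes $\rho\sum_s\mu_s\Gamma(S^{(s)})$ to the expected decrease of $G(v)$. Since $\Gamma\ge-J$, *the Markovian bias points toward the optimum however slowly the chain mixes, apart from the term $J$*. This term accounts for errors injected by the pheromone borders.

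## 5 The Optimization Time on Linear Functions

### 5.1 Halving the Objective

For positive numbers $h_1\le\dots\le h_n$ with partial sums $P_k$, and for $0<Y<4P_n$, define

$$\ell_h(Y)=h_k,\qquad\text{where }P_{k-1}\le Y/4<P_k.$$

We apply this definition to $w$ and $g$ after sorting. The constants in all $O(\cdot)$ bounds below are absolute.

**Theorem 1.** *Suppose $0<\theta<F(z_0)\le2\theta$. For any $u_0$, the expected time until $F(z_t)\le\theta$ is*

$$O\Big(n+\frac{\log n}{\rho}+\frac{\theta}{\rho\,\ell_w(\theta)}\Big).$$

*Proof.* See Appendix A.4.

### 5.2 Crossing a Sparse Range of Weights

**Theorem 2.** *There is an absolute constant $\delta>0$ with the following property. Suppose $\theta>0$ and at most $\delta n$ coordinates satisfy $\theta/n^2<w_i\le F(z_0)$. For any $u_0$, the expected time until $F(z_t)\le\theta$ is $O(n\log n+n/\rho)$.*

*Proof.* See Appendix A.5.

**Discussion** The ratio $F(z_0)/\theta$ is unrestricted. Coordinates heavier than $F(z_0)$ can never be in error again, and those lighter than $\theta/n^2$ barely affect the truncated objective. The remaining coordinates are few enough that $J$ can be absorbed.

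### 5.3 Arbitrary Weights

**Theorem 3.** *There is an absolute constant $C$ such that, for every linear function, every $\rho\in(0,1]$, and every initial state, both MMAS and MMAS$^*$ satisfy*

$$\mathbb E\,T\le C(n\log n+n/\rho),\qquad \mathbb P\big(T>kC(n\log n+n/\rho)\big)\le2^{-k}\quad(k=1,2,\dots).$$

*Proof.* See Appendix A.6.

**Discussion** This improves the previous general bound by a factor of order at least $n^2$. In particular, *the $O(n\log n)$ guarantee of the (1+1) evolutionary algorithm holds for every $\rho=\Omega(1/\log n)$*. At most $t_0$ steps after $T$, all pheromones equal $1/n$. Hence zero-temperature MCSA reaches the exact minimizer of the inclusive divergence over the pheromone box within the same bound.

## 6 Related Works

**Runtime Analysis of Ant Systems** The closest work is Kötzing et al. (2011). They introduced the weighted pheromone sum as a measure of progress, and Theorem 1 builds on that idea. They also described a route to the bound $O(n^2+(n\log n)/\rho)$, which rests on a sampling estimate that they proved only for OneMax. The freezing argument we use once in Theorem 2 is due to Gutjahr and Sebastiani (2008).

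**Evolutionary Algorithms on Linear Functions** Treating slowly and rapidly varying weights separately goes back to Doerr and Goldberg (2013). They and Witt (2013) use potentials obtained by damping the weights. Those analyses concern proposals that depend only on the current solution. For recent results on population-based algorithms on BinVal, see Belder et al. (2026).

**Gradient Views and Markov Chain Methods** Meuleau and Dorigo (2002) and Dorigo et al. (2002) related pheromone updates to stochastic gradient and cross-entropy methods. The natural-gradient identity in Proposition 1 is standard (Ollivier et al., 2017). Score ascent with a persistent chain is due to Naesseth et al. (2020) and Ou and Song (2020). Kim et al. (2022) unified these methods and analyzed them using the exact IMH kernel of Smith and Tierney (1996). Our survival function is an analogue of the holding term of that kernel for a moving proposal. Weighting accepted states by their holding times is also a known device (Douc and Robert, 2011).

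## 7 Discussions

We proved the conjectured bound for MMAS on all linear functions by treating the best-so-far solution as the state of an MCSA chain. Monotone holding times took the place of a mixing estimate.

**Limitations** Our constants are large. The $n\log n$ term is necessary at $\rho=1$ (Droste et al., 2002), but we do not claim that the $n/\rho$ term is tight. For very small $\rho$, Kötzing et al. (2011) have a slightly better bound on BinVal, and we do not extend that refinement to general weights. Finally, Proposition 2 uses the fact that acceptance depends only on $y-z$, so it does not directly cover nonlinear objectives.

**Towards Parallel Chains** The parallel scheme of Kim et al. (2022) corresponds to a colony in which each ant keeps its own best solution. The holding times then interact through the shared pheromones. Whether a version of Proposition 2 survives is open.

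## Appendix A: Proofs

We write $x\lesssim x'$ if $x\le Cx'$ for an absolute constant $C$. Every iteration proposes $0$ with probability at least $n^{-n}$, so in Theorems 1–3 we may assume that $n$ exceeds any fixed constant.

We use two standard inequalities.

- **Harris (1960).** Under a product measure on $\{0,1\}^n$, nonincreasing functions satisfy $\mathbb E[ff']\ge\mathbb Ef\,\mathbb Ef'$.
- **Paley–Zygmund, for Rademacher sums.** With independent uniform signs, $\mathbb P\big(|\sum\pm a_i|\ge\frac12(\sum a_i^2)^{1/2}\big)\ge3/16$.

### A.1 Proof of Proposition 1

The $i$th score coordinate is $(z_i-u_i)/(u_i(1-u_i))$, and $\mathcal I(u)$ is diagonal with entries $1/(u_i(1-u_i))$. This proves the first claim. The second follows from the acceptance probability $\min\{1,e^{\beta(F(z)-F(y))}q_u(z)/q_u(y)\}$. In the third, all three expressions equal $-\log q_u(0)$. ∎

### A.2 Proofs of Propositions 2 and 3

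**Notation** Let $\chi=\tanh$. It is odd, increasing, and subadditive on $[0,\infty)$. For all real $x$,

$$0\le\chi(x+w_i)-\chi(x)\le g_i,\qquad|\chi(x+w_i)-2\chi(x)+\chi(x-w_i)|\le g_i^2,\qquad\chi(w_i/2)\ge g_i/3.\tag{3}$$

The addition formula also gives

$$\chi(x+x')-\chi(x)\ge\chi(x')/5\qquad(|x|\le1,\ x'\ge0).\tag{4}$$

For $p\in[0,1]^n$ and $z\in\{0,1\}^n$, draw $y'\sim q_p$ and set $X=F(y')-F(z)$. Define

$$L=\mathbb E[\chi(X)_+],\quad R=\mathbb E[\chi(X)_-],\quad D=L+R,\quad\sigma=L-R,\quad r=\mathbb P(y'\notin A(z)).$$

These are functions of $(p,z)$. Here $L$ measures how much worse than $z$ a fresh sample is, and $R$ how much better.

A subscript $t$ means evaluation at $(v_t,z_t)$. A superscript $(s)$ means evaluation at $(V^{(s)}(y),y)$, as a function of $y$. A tilde replaces $v$ by $u$ and $V$ by $U$. For example, $\tilde R_t=R(u_t,z_t)$.

**Lemma 1.** *For $t\ge t_0$, (2) holds for every sequence $z_1,\dots,z_t$. Consequently $q_{u_t}\ge e^{-3}q_{v_t}$ pointwise, and the same holds for their marginals.*

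*Proof.* Let $\hat v_t$ follow the recursion of $v_t$, started from $0$. Induction gives $u_t\ge(1-1/n)\hat v_t$. Since $(1-\rho)^t\le n^{-2}\le u_{t,i}/n$,

$$v_{t,i}\le\hat v_{t,i}+n^{-2}\le\Big(\frac n{n-1}+\frac1n\Big)u_{t,i}\le(1+3/n)u_{t,i}.$$

The second inequality in (2) is symmetric. Finally, $(1-\varepsilon)^n=(1+3/n)^{-n}\ge e^{-3}$. ∎

**Lemma 2.** *For $t\ge t_0$, the functions $\tilde r^{(s)}$, $r^{(s)}$, $L^{(s)}$ and $\tilde r^{(s)}-e^{-3}r^{(s)}$ are nonnegative and nonincreasing.*

*Proof.* Suppose that $y'$ has independent coordinates, and that the law of $y'_i$ depends on $y$ only through $y_i$. Let $\psi$ be nondecreasing on $\{-1,0,1\}^n$. We claim that $y\mapsto\mathbb E\,\psi(y'-y)$ is nonincreasing. Indeed, changing $y_i$ does not affect the law of the other coordinates of $y'-y$. The $i$th coordinate is nonnegative when $y_i=0$ and nonpositive when $y_i=1$.

The indicator of rejection is a nondecreasing function of $d=y'-y$. To see this, note that an accepted $d$ has $F(d)\le0$. Any other $d'\le d$ then has $F(d')<0$ and is also accepted. Both $U^{(s)}$ and $V^{(s)}$ act coordinatewise, so the claim covers the first three functions.

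By Lemma 1, $U^{(s)}=(1-\varepsilon)V^{(s)}+\varepsilon V'$, where $V'_i\in[0,1]$ depends on $y$ only through $y_i$. Thus $q_{U^{(s)}}$ is a mixture, with fixed weights, of $2^n$ product laws of the kind above. The component $q_{V^{(s)}}$ has weight at least $e^{-3}$. Hence $\tilde r^{(s)}-e^{-3}r^{(s)}$ is a nonnegative combination of nonincreasing rejection probabilities. ∎

**Proof of Proposition 2.** The indicator of $A(z_t)$ is nonincreasing. By Lemma 2, $S^{(s)}$ is a product of nonnegative nonincreasing functions. ∎

**Proof of Proposition 3.** Put $\Delta_iS=S(y^{i0})-S(y^{i1})\ge0$. Conditioning on the coordinates other than $i$ gives

$$\mathbb E_u[S(y)(v_i-y_i)\mid y_{-i}]=(1-u_i)v_i\,\Delta_iS-(u_i-v_i)S(y^{i1}).$$

By (2), $u_i-v_i\le\varepsilon(1-v_i)$. Multiplying by $c_i$ and summing yields

$$\mathbb E_u[Sh]\ge\sum_i(1-u_i)v_i\,\mathbb E_u[c_i\Delta_iS]-J(S)\ge-J(S).\tag{5}$$

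Applying (5) to the admissible function $G(v-y)-h(y)$ gives $\mathbb E_u[Sh]\le B(S)$.

Finally, take $c_i=g_i$ in (5). Apply (2) to the factor $1-u_i$ and to the $n-1$ coordinates on which $\Delta_iS$ depends. This gives

$$e^3B(S)\ge\sum_ig_iv_i(1-v_i)\,\mathbb E_v\Delta_iS\ge\sum_iv_i(1-v_i)\,\mathbb E_v[c_i\Delta_iS]=\mathbb E_v[Sh].\qquad∎$$

### A.3 Auxiliary Lemmas

**Lemma 3.** *If $0\le f(y^{i0})-f(y^{i1})\le g_i$ for all $i$ and $y$, then $f-\mathbb E_vf$ is admissible. Moreover, $\sigma^{(s)}$ is $\mu_s$ times an admissible function.*

*Proof.* Integrate out the coordinates of $f$ under $q_v$ one at a time, starting from the last. The $i$th telescoping difference is $c_i(y)(v_i-y_i)$, where $c_i$ averages $f(y^{i0})-f(y^{i1})$ over the coordinates after $i$.

For the second claim, take independent $y''\sim q_v$ and $\xi_j\sim\mathrm{Bernoulli}(\mu)$. At $\mu=\mu_s$,

$$\sigma^{(s)}(y)=\mathbb E\,\chi\Big(\sum_j\xi_jw_j(y''_j-y_j)\Big).\tag{6}$$

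By (3), raising $y_i$ lowers this by an amount in $[0,\mu_sg_i]$. Exchanging $y$ and $y''$ shows that $\mathbb E_v\sigma^{(s)}=0$. ∎

Define $Q(v)=\sum_ig_i^2v_i(1-v_i)$ and $\bar Q=\min(1,Q)$.

**Lemma 4.** *For all $v$, $z$ and $i$, we have $g_iv_i(1-v_i)\le3D(v,z)$ and $\bar Q(v)\lesssim D(v,z)$.*

*Proof.* Given $y'_{-i}$, the two values of $X$ are $w_i$ apart, and each has probability at least $v_i(1-v_i)$. One of them has absolute value at least $w_i/2$. The first claim follows from (3).

Next, let $y',y''\sim q_v$ be independent, and put $Z=\sum_ig_i^2\mathbf 1\{y'_i\ne y''_i\}$. Given the set of coordinates where they differ, $F(y'-y'')$ is a Rademacher sum with variance at least $Z$. By subadditivity and Paley–Zygmund,

$$2D\ge\mathbb E\chi(|F(y'-y'')|)\ge\tfrac3{16}\mathbb E\chi(\sqrt Z/2)\gtrsim1-\mathbb Ee^{-Z}.$$

Since $g_i\le2$, we have $1-e^{-g_i^2}\ge g_i^2/5$. Hence

$$\mathbb Ee^{-Z}=\prod_i\big(1-2v_i(1-v_i)(1-e^{-g_i^2})\big)\le e^{-Q/3},$$

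and $1-e^{-Q/3}\gtrsim\bar Q$. ∎

Fix an absolute constant $c_0\in(0,1/400]$ so small that $D\le2c_0$ implies $\bar Q\le1/2$. By Markov's inequality, $D\le2c_0$ also implies $\mathbb P(|X|\le1)\ge1/2$.

**Lemma 5.** *Let $Y\ge1$ and $\ell\in(0,2]$ satisfy $\sum_{g_i<\ell}g_i\le Y/4$. If $t\ge t_0$ and $G(v_t)\ge3Y/4$, then*

$$1\lesssim\frac{D_t}{\ell}+\frac nY\,\tilde R_t\,\mathbf 1\{D_t\le2c_0\}.$$

*Proof.* Drop the index $t$. We may assume $D\le c_0\ell$, and must show $\tilde R\gtrsim Y/n$. Under $q_v$, Markov's inequality gives

$$p:=\mathbb P(|X|>\ell/4)\le D/\chi(\ell/4)\le5c_0\le1/80.$$

Let $I=\{i:g_i\ge\ell\}$, and let $y',y''\sim q_v$ be independent. Condition on the set where they differ. If this set contains some $i\in I$, reversing the $i$th sign changes $F(y'-y'')$ by at least $2\ell$. Thus $|F(y'-y'')|>\ell/2$ with conditional probability at least $1/2$. This event has probability at most $2p$, so $\mathbb P(y'_I\ne y''_I)\le4p$. Some configuration $\eta$ on $I$ therefore has $q_v(y_I=\eta)\ge1-4p$.

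It follows that $\sum_{i\in I:\eta_i=0}v_i\le-\ln(1-4p)\le1/8$. With $I_1=\{i\in I:\eta_i=1\}$,

$$\sum_{i\in I_1}g_i\ge G(v)-Y/4-1/4\ge Y/4.$$

The set $E=\{y:y_I=\eta,\ |F(y)-F(z)|\le\ell/4\}$ has $q_v(E)\ge1-5p\ge1/2$. The sets $E_i=\{y^{i0}:y\in E\}$, for $i\in I_1$, are disjoint. Lemma 1 and $1-u_i\ge1/n$ give $q_u(E_i)\ge e^{-3}/(2n)$. On $E_i$ we have $F(z)-F(y)\ge w_i/2$. By (3),

$$\tilde R\ge\frac{e^{-3}}{6n}\sum_{i\in I_1}g_i\gtrsim\frac Yn.\qquad∎$$

**Lemma 6.** *We have $\sum_{h_i<\ell_h(Y)}h_i\le Y/4$ and $\ell_h(Y)\ge Y/(4n)$. If $Y$ ranges over a geometric sequence of ratio 2 in $(0,4P_n)$, then $\sum_YY/\ell_h(Y)\le8n$.*

*Proof.* The first two claims follow from $P_{k-1}\le Y/4<P_k\le nh_k$. The function $\ell_h$ is nondecreasing, so $Y/\ell_h(Y)\le2\int_{Y/2}^Ydx/\ell_h(x)$. These intervals do not overlap, and $\int_0^{4P_n}dx/\ell_h(x)=4n$. ∎

### A.4 Proof of Theorem 1

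Rescale so that $\theta=1$. Every $z_t$, and hence every $v_t$, vanishes on the coordinates with $w_i>2$. Also, $v_t$ is a convex combination of $z_0,\dots,z_t$. Therefore $G(v_t)=F(v_t)\ge F(z_t)$.

Let $d_t=\mathbb E_{u_t}(F(z_t)-F(y))_+$ be the conditional expected decrease of $F(z_t)$. Then $\tilde R_t\le d_t$ and $\mathbb E\sum_td_t\le2$. For $t\ge t_0$, Lemma 1 gives

$$D_t\le\mathbb E_{v_t}|X|=\mathbb E_{v_t}X+2\mathbb E_{v_t}X_-\le F(v_t)-F(z_t)+2e^3d_t.$$

Moreover,

$$F(v_t)-F(z_t)\le F(v_t)-F(z_{t+1})=\frac{F(v_t)-F(v_{t+1})}\rho.$$

Telescoping gives $\mathbb E\sum_{t\ge t_0}D_t\le2/\rho+4e^3$.

At every $t\ge t_0$ with $F(z_t)>1$, Lemma 5 applies with $Y=1$ and $\ell=\min(2,\ell_w(1))$. Summing it bounds the expected number of such times by $O(1/(\rho\ell)+n)$. Adding $t_0$ and undoing the rescaling proves the theorem. ∎

### A.5 Proof of Theorem 2

Rescale so that $\theta=1$. No constant below depends on $\delta$.

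**Levels** For $Y=1,2,4,\dots$, let

$$T_Y=\min\{t\ge t_0:\ z_t=0\ \text{ or }\ \max(G(v_t),G(z_t))\le Y\}.$$

Then $F(z_{T_1})\le1$, and $T_Y=t_0$ once $Y\ge\sum_ig_i$. Fix a level $Y<\sum_ig_i$ and a deterministic horizon $N\ge t_0$. Put

$$a=T_{2Y}\wedge N,\qquad b=T_Y\wedge N,\qquad\tau=\mathbb E(b-a),\qquad\ell=\ell_g(Y).$$

We will prove

$$\tau\lesssim n+t_0+\frac Y{\rho\ell}.\tag{7}$$

There are $O(\log n)$ levels. Summing (7), applying Lemma 6, and letting $N\to\infty$ then gives

$$\mathbb ET_1\lesssim(n+t_0)\log n+n/\rho\lesssim n\log n+n/\rho,$$

which is the theorem.

For $t_0<t<T_Y$, either $G(v_t)>Y$ or $G(z_t)>Y$. In both cases, $(Y-G(v_t))_+\le(1-\rho)(Y-G(v_{t-1}))_+$. Hence

$$G(v_t)\ge3Y/4\qquad\text{for }2t_0\le t<T_Y.\tag{8}$$

**Decomposition by Launch Times** Let $a'$ and $b'$ be the first launch times at or after $a$ and $b$, each truncated at $N$. Define

$$[\phi]=\mathbb E\sum_{a\le t<b}\phi_t,\qquad\langle\phi\rangle=\mathbb E\sum_{a'<t\le b'}\phi_t,\qquad\mathfrak S(\cdot)=\mathbb E\sum_{a\le t<b}\ \sum_{s=0}^{N-t-1}(\cdot).$$

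Inside $\mathfrak S$, the objects of Section 4 are built from the state $(u,v,z)=(u_t,v_t,z_t)$. All these sums are finite.

The times in $[a',b')$ are exactly the times $t+s<N$ such that $t\in[a,b)$ is a launch time and $t+1,\dots,t+s$ are not. This representation is unique, and the event $\{a\le t<b\}$ is determined at time $t$. Therefore, for any function $\psi$,

$$\mathbb E\sum_{a'\le t'<b'}\psi(v_{t'},z_{t'+1})=\mathfrak S\,\mathbb E_u\big[S^{(s)}(y)\,\psi(V^{(s)}(y),y)\big].\tag{9}$$

The identity remains valid when $\psi$ also depends on $s$ and on the state at the launch time. In particular, for a function $\phi$ of $(v,z)$,

$$\langle\phi\rangle=\mathfrak S\,\mathbb E_u[S^{(s)}\phi^{(s+1)}].$$

Set $\mathbf J=\mathfrak S\,\mu_sJ(S^{(s)})$ and $\mathbf B=\mathfrak S\,\mu_sB(S^{(s)})$. By Propositions 2 and 3, all their summands are nonnegative. Taking $\psi(v,z)=G(v-z)$ in (9) gives

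$$\mathbf B-\mathbf J=\frac1\rho\,\mathbb E\big[G(v_{a'})-G(v_{b'})\big].$$

The difference inside the expectation vanishes if $a=b$. If $a<b$, then $G(v_a),G(z_a)\le2Y$, and $v_{a'}$ lies on the segment between $v_a$ and $z_a$. Thus

$$\mathbf B\le2Y/\rho+\mathbf J.\tag{10}$$

Finally, each of $[a,a']$ and $[b,b']$ contains at most one launch time. The expected sum of the acceptance probabilities over either interval is therefore at most 1. Since $R_t\le e^3q_{u_t}(A(z_t))$,

$$\big|\langle\phi\rangle-[\phi]\big|\le e^3\qquad\text{for }\phi\in\{R,\ rR\}.\tag{11}$$

**Bound on the Spread** We show that

$$\Lambda:=\langle D\rangle+[\tilde R]\lesssim Y/\rho+\mathbf J.\tag{12}$$

*(i)* By Lemma 3 and Proposition 3, $\mathbb E_u[S^{(s)}\sigma^{(s+1)}]\ge-\mu_sJ(S^{(s)})$. Summing gives

$$\langle R\rangle\le\langle L\rangle+\mathbf J.$$

*(ii)* By Lemma 2, both $S^{(s)}r^{(s+1)}$ and $S^{(s+1)}-e^{-3}S^{(s)}r^{(s+1)}$ are nonnegative and nonincreasing. Proposition 3 and the linearity of $B$ give

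$$\mathbb E_u[S^{(s)}r^{(s+1)}\sigma^{(s+1)}]\le\mu_{s+1}B(S^{(s)}r^{(s+1)})\le e^3\mu_{s+1}B(S^{(s+1)}).$$

Use this for $s\le N-t-2$. The remaining terms correspond to the single time $N$ and contribute at most 1. Hence

$$\langle r\sigma\rangle\le e^3\mathbf B+1.$$

*(iii)* Let $f(y)=\chi(F(z)-F(y))_+$. It vanishes outside $A(z)$, and $f-R_t$ is admissible by Lemma 3. Proposition 3 with $S=S^{(0)}$ yields

$$r_tR_t=\mathbb E_v[S^{(0)}(f-R_t)]\le e^3B(S^{(0)}),\qquad\tilde R_t-R_t\le\mathbb E_u[S^{(0)}(f-R_t)]\le B(S^{(0)}).$$

Thus $[rR]\le e^3\mathbf B$ and $[\tilde R]\le[R]+\mathbf B$.

*(iv)* If $y\sim q_v$ and $y'\sim q_{V^{(s)}(y)}$, then $d=y'-y$ has independent symmetric coordinates. The value $d=0$ is rejected. Given any nonempty support, $\mathbb P(F(d)=0)\le1/2$, so $\mathbb P(F(d)>0)\ge1/4$. Hence $\mathbb E_ur^{(s)}\ge e^{-3}\mathbb E_vr^{(s)}\ge e^{-3}/4$. Harris's inequality, applied to $S^{(s)}L^{(s+1)}$ and $r^{(s+1)}$, now gives

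$$\langle L\rangle\le4e^3\langle rL\rangle.$$

Since $rL=r\sigma+rR$, items (ii)–(iv) and (11) show that $\langle L\rangle\lesssim\mathbf B+1$. Items (i) and (iii), with (11), then bound $\langle R\rangle$ and $[\tilde R]$ by $O(\mathbf B+\mathbf J+1)$. Together with (10), this proves (12).

**Bound on the Injected Errors** We show that

$$\mathbf J\lesssim\delta\Lambda+n^{-2}(\tau+1/\rho).\tag{13}$$

Write $\mathbf J=\varepsilon\sum_i\mathbf J_i$, where

$$\mathbf J_i=\mathfrak S\,\mu_sg_i(1-v_i)\,\mathbb E_uS^{(s)}(y^{i1}).$$

If $w_i>F(z_0)$, then $y^{i1}$ is never accepted, and $\mathbf J_i=0$.

If $w_i\le n^{-2}$, then

$$\mathbf J_i\le n^{-2}\,\mathfrak S\,\mu_s\mathbb E_uS^{(s)}\le n^{-2}(\tau+1/\rho).$$

For the last step, use (9). Each time before $b$ contributes at most 1. The times in $[a',b')$ from $b$ onward share one launch time, so their weights $\mu_s$ sum to at most $1/\rho$.

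At most $\delta n$ coordinates remain, and $\varepsilon\le3/n$. It therefore suffices to show $\mathbf J_i\lesssim\Lambda$ for each $i$. For $n\ge3$, (2) gives $1-v_i\le2(1-u_i)$, so

$$(1-v_i)\,\mathbb E_u\psi(y^{i0})\le2\,\mathbb E_u\psi\qquad\text{for all }\psi\ge0.\tag{14}$$

*The terms with $s=0$.* If $y^{i1}\in A(z)$, then $f(y^{i0})\ge\chi(w_i)\ge g_i/3$, with $f$ as in (iii). By (14),

$$g_i(1-v_i)\,\mathbb E_uS^{(0)}(y^{i1})\le6\tilde R_t.\tag{15}$$

*The terms with $s\ge1$ and $v_i>1/2$.* By concavity, $V^{(s)}_i(1-V^{(s)}_i)\ge\mu_sv_i(1-v_i)$. Lemma 4 then gives $\mu_sg_i(1-v_i)\le6D^{(s)}(y)$ for every $y$. Also, $S^{(s)}(y^{i1})\le S^{(s-1)}(y)$. These terms contribute at most $6\langle D\rangle$.

*The terms with $s\ge1$ and $v_i\le1/2$.* Let $X'=\sum_{j\ne i}w_j(y'_j-y_j)$, where $y'\sim q_{V^{(s)}(y)}$. Its law does not depend on $y_i$. From $y^{i1}$, any proposal with $y'_i=0$ and $X'<w_i$ is accepted. Lemma 1 and (3) give

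$$1-\tilde r^{(s)}(y^{i1})\ge e^{-3}\mu_s(1-v_i)\,\mathbb P(X'<w_i),\qquad L^{(s)}(y^{i0})\ge\tfrac13g_i\,\mathbb P(X'\ge w_i).$$

The two probabilities sum to 1, so

$$\mu_sg_i(1-v_i)\le e^3g_i\big(1-\tilde r^{(s)}(y^{i1})\big)+3(1-v_i)L^{(s)}(y^{i0}).$$

Multiply by $S^{(s-1)}(y^{i1})$, which lies between $S^{(s)}(y^{i1})$ and $S^{(s-1)}(y^{i0})$. Sum over $1\le s\le N-t-1$. The first term on the right telescopes, and we obtain

$$\sum_s\mu_sg_i(1-v_i)S^{(s)}(y^{i1})\le e^3g_iS^{(0)}(y^{i1})+3(1-v_i)\sum_s\big(S^{(s-1)}L^{(s)}\big)(y^{i0}).$$

By (14), (15) and $1-v_i\ge1/2$, these terms contribute at most $12e^3[\tilde R]+6\langle L\rangle$. This proves (13).

Now substitute (12) into (13), and choose $\delta$ so small that the coefficient of $\mathbf J$ on the right is at most $1/2$. Using (10) and (12) again, we get

$$\mathbf J+\mathbf B+\langle D\rangle\lesssim Y/\rho+\tau/n^2.\tag{16}$$

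**Bound on Improvements from Concentrated States** The bound on $[\tilde R]$ in (12) is too large by a factor $1/\rho$. We remove this factor at the times that matter, by showing

$$\big[\tilde R\,\mathbf 1\{D\le2c_0\}\big]\lesssim1+\rho\,(\mathbf B+\langle D\rangle).\tag{17}$$

The idea is that improvements raise the bounded quantity $\sigma$, while pheromone updates lower it only slowly.

Differentiate the right side of (6) in $\mu$. Let $X'_i$ be the sum in (6) without its $i$th term, and put

$$c_i^+=\mathbb E[\chi(X_i'+w_i)-\chi(X_i')],\qquad c_i^-=\mathbb E[\chi(X_i')-\chi(X_i'-w_i)],\qquad c_i=v_ic_i^++(1-v_i)c_i^-.$$

These do not depend on $y_i$. The derivative equals

$$\sum_i\big((1-y_i)v_ic_i^+-y_i(1-v_i)c_i^-\big)=\sum_ic_i(v_i-y_i)+\sum_iv_i(1-v_i)(c_i^+-c_i^-).$$

By (3), the first sum on the right is admissible and the second is at most $Q(v)$. Integrate over $[\mu_{s+1},\mu_s]$, an interval of length $\rho\mu_s$. Proposition 3 gives

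$$\mathbb E_u\big[S^{(s)}(\sigma^{(s)}-\sigma^{(s+1)})\big]\le\rho\mu_s\big(B(S^{(s)})+Q(v)\,\mathbb E_uS^{(s)}\big).\tag{18}$$

Let $\kappa_t=1-\bar Q(v_t)$. Since $Q$ is concave, and $\kappa_t=0$ when $Q(v_t)\ge1$,

$$\kappa_t\mu_sQ(v_t)\le\bar Q(V^{(s)}(y)),\qquad\bar Q(v_{t+1})\ge(1-\rho)\bar Q(v_t).\tag{19}$$

Put $M=\sum_{a'\le t<b'}\bar Q(v_t)$. Lemma 4 gives $\mathbb EM\lesssim1+\langle D\rangle$.

Let $t_1<\dots<t_K$ be the launch times in $[a,b)$, and set $t_{K+1}=b'$. Write $\sigma'_t=\sigma(v_t,z_{t+1})$. Then $\sigma'_t\ge\sigma_t$, with equality unless $t$ is a launch time. Multiply (18) by $\kappa_t$ and apply $\mathfrak S$. By (9), the left side telescopes between consecutive launch times. With (19), this gives

$$\mathbb E\sum_{k=1}^K\kappa_{t_k}\big(\sigma'_{t_k}-\sigma_{t_{k+1}}\big)\le\rho\,(\mathbf B+\mathbb EM).$$

By (19), the decreases of $\bar Q(v_t)$ on $[a',b']$ sum to at most $\rho M$. The total variation of $\kappa_t$ on this interval is therefore at most $1+2\rho M$. Since $|\sigma|\le1$, summation by parts gives

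$$\sum_{k=1}^K\kappa_{t_k}\big(\sigma_{t_{k+1}}-\sigma_{t_k}\big)\le3+2\rho M.$$

Adding the last two inequalities yields

$$\mathbb E\sum_{a\le t<b}\kappa_t(\sigma'_t-\sigma_t)\lesssim1+\rho\,(\mathbf B+\langle D\rangle).$$

Every summand is nonnegative. If $D_t\le2c_0$, then $\kappa_t\ge1/2$ and $q_{v_t}(|X|\le1)\ge1/2$. In that case, (4) gives

$$\kappa_t(\sigma'_t-\sigma_t)\ge\tfrac1{20}\,\chi\big(F(z_t)-F(z_{t+1})\big).$$

The right side has conditional expectation $\tilde R_t/20$. This proves (17).

**Duration of a Level** At most $t_0$ times in $[a,b)$ precede $2t_0$.

The expected number of times in $[a,b)$ that are at most $a'$ is $O(t_0+n)$. Indeed, $a<b$ implies $z_a\ne0$. After $t_0$ rejections, $|u_i-z_{a,i}|=1/n$ for every $i$. Each later proposal then corrects a given error and changes nothing else with probability at least $1/(en)$.

All other times in $[a,b)$ lie in $(a',b']$ and satisfy (8). Lemma 5 applies to them, by Lemma 6. Summing it and using (16) and (17),

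$$\tau\lesssim t_0+n+\frac{\langle D\rangle}\ell+\frac nY\big[\tilde R\,\mathbf 1\{D\le2c_0\}\big]\lesssim t_0+n+\frac Y{\rho\ell}+\frac\tau{n^2}\Big(\frac1\ell+n\Big).$$

Since $1/\ell\le4n$, the last term is at most $5\tau/n$. As $\tau$ is finite, this term can be absorbed for large $n$. This proves (7), and with it the theorem. ∎

### A.6 Proof of Theorem 3

Call coordinate $i$ *live* if $w_i\le F(z_t)$. The set of live coordinates can only shrink, and it is empty exactly when $z_t=0$. Let $m=\lfloor\delta n\rfloor$. We may assume $m\ge\delta n/2\ge1$.

Divide the run into rounds. At the start of a round, let $w_*$ be the $m$th largest live weight, or the smallest live weight if fewer than $m$ are live. In each application of Theorem 1 or 2 below, we restart the clock and the auxiliary process $v$. The strong Markov property of $(u_t,z_t)$ permits this.

Fewer than $m$ weights lie in $(w_*,F(z)]$. By Theorem 2 with $\theta=n^2w_*$, we reach $F(z)\le n^2w_*$ in expected time $O(n\log n+n/\rho)$.

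Next apply Theorem 1 with $\theta=2^{-j}n^2w_*$ for $j=1,\dots,\lfloor2\log_2n\rfloor+1$, skipping any target that has already been reached. By Lemma 6, the total expected time is

$$O\Big(\Big(n+\frac{\log n}\rho\Big)\log n+\frac n\rho\Big)=O(n\log n+n/\rho).$$

The round ends with $F(z)<w_*$. At least $m$ coordinates, or all remaining ones, have then ceased to be live. There are at most $\lceil n/m\rceil=O(1)$ rounds, which proves the bound on $\mathbb ET$.

This bound holds from every state. By Markov's inequality, after enlarging $C$, each block of $\lfloor C(n\log n+n/\rho)\rfloor$ steps ends at the optimum with conditional probability at least $1/2$. The tail bound follows. ∎
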